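# Minimax-Optimal Contract Design with Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated contract design when the principal commits to contracts in $B$ batches and sees outcomes only at the end of each batch. Contracts are arbitrary bounded payment vectors over $m$ outcomes, and expected profit may be discontinuous. With feedback after every round, the minimax regret is known to be $\widetilde\Theta(T^{m/(m+1)})$, the rate of a Lipschitz bandit in dimension $m-1$. We determine the minimax regret up to logarithmic factors for every $B$ and every fixed $m$. The agreement with Lipschitz bandits survives batching exactly when $m\le4$. From five outcomes on, the exponent is strictly larger and is given by a second-order recurrence. The same threshold governs experimental design. A nonadaptive experiment needs $\widetilde\Theta(\varepsilon^{-\max\{m+1,\,2m-3\}})$ observations to find an $\varepsilon$-optimal contract, and one pilot batch lowers this to the fully sequential optimum $\widetilde\Theta(\varepsilon^{-(m+1)})$.

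## 1 Introduction

Pay schemes are revised on a calendar. A firm can offer different bonus schedules to different workers, but it often sees the results only at the end of a quarter. Its learning is then limited by the number of revisions as well as by the number of workers.

Ai, Simchi-Levi and Zhong [1] proved that unrestricted bounded contracts over $m$ outcomes can be learned with regret $\widetilde O(T^{m/(m+1)})$, and that this exponent is optimal. Profit is discontinuous in payments, but it is Lipschitz in the Minty coordinates of the agents' response graph. Their policy therefore lays its grid on that graph. Since the graph is unknown, the policy finds it by adjusting a contract after every outcome. We ask how much adaptivity this passage from payments to the graph requires.

The answer depends on the number of outcomes. For $m\le4$, an experiment with uniformly random payment differences identifies a good contract as efficiently as any sequential procedure, up to logarithms. For $m\ge5$, every nonadaptive experiment is polynomially worse, and one pilot batch closes the gap. For cumulative regret, we give the exact exponent for every number of batches. With five outcomes and two batches, for example, the regret is $\widetilde\Theta(T^{7/8})$, whereas the Lipschitz exponent is $6/7$. The rate of [1] is recovered with $\Theta(\log\log T)$ batches, and we identify the leading constant.

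The upper bound uses a property stronger than the monotonicity exploited in [1]: the outcome law is a subgradient of the agents' convex value function. Profit at a contract can thus be estimated by integrating outcomes along paths that mostly pass through other contracts. Between batches, the policy learns the shapes of sublevel sets of this function and samples most densely where they are thin. A covering argument shows that few of these sets adjoin a steep drop in profit, so sampling around them is cheap.

The lower bound hides a small profit opportunity at the bottom of a narrow well in the value function. The early batches cannot find the well. The next batch finds it, but was fixed too early to examine its bottom. Accuracy therefore depends on the sizes of two consecutive batches, which produces the second-order recurrence.

**Related work.** Online contract design originates with Ho, Slivkins and Vaughan [9]. Zhu et al. [11] treated unrestricted contracts by observing that profit falls slowly when a contract moves toward the principal's value vector, a direction we also use. Sampling their fixed grid gives a nonadaptive experiment with $\widetilde O(\varepsilon^{-(2m+1)})$ observations. We take the model, the normalization and the Minty coordinate from [1]. The offline results of Dütting et al. [5] assume that agent types are sampled directly, which is richer feedback than ours.

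Batched bandits are studied by Perchet et al. [10] and Gao et al. [7]. We use the method of [7] for handling adaptively chosen batch sizes. For Lipschitz bandits of dimension $d$, Feng, Huang and Wang [6] show that $O(\log\log T)$ batches suffice, and prove a $B$-batch lower bound with exponent $(1-\frac1{d+2})/(1-(d+2)^{-B})$. Our covering argument adapts the cap coverings of Bárány and Larman [3]. Counting small convex regions through their large polars is an idea of Arya, da Fonseca and Mount [2]. Hall and Yatchew [8] showed that derivative data can improve nonparametric rates.

Sections 2–6 contain the model, the results, the geometry, the policy and the upper bound. Section 7 describes the lower bound, and the appendices complete the proofs.

## 2 Model and Learning Objective

There are $m\ge2$ outcomes, with a known value vector $v\in[0,1]^m$. A contract is a vector $f\in[0,1]^m$. Each round brings an independent agent type $\theta$ from an unknown distribution. The agent chooses an action $a$ maximizing $p_{\theta,a}\cdot f-c_{\theta,a}$, where $p_{\theta,a}$ is the outcome law and $c_{\theta,a}$ is the cost. As in [1], action sets are arbitrary, a maximizer exists and is selected by a fixed rule, and the selected law is measurable in $(\theta,f)$.

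Let $P(f)$ be the selected law averaged over types. The principal observes a one-hot outcome $X$ with mean $P(f)$. Her expected profit is $u(f)=P(f)\cdot(v-f)$, and
$$u^\star=\sup_f u(f),\qquad \mathfrak R_T=Tu^\star-\mathbb E\sum_{t\le T}u(f_t).$$

A *$B$-batch policy* chooses times $0=t_0\le t_1\le\dots\le t_B=T$. The time $t_b$ and all contracts in rounds $(t_{b-1},t_b]$ depend only on the first $t_{b-1}$ outcomes and a random seed. Contracts may differ within a batch. We write $\mathfrak R^\star_{T,B}(m)$ for the minimax regret of such policies.

Put $d=m-1$ and $x(f)=(f_i-f_m)_{i<m}$. The range of $x(\cdot)$ is a convex polytope $\mathcal D$ with $[-\frac12,\frac12]^d\subseteq\mathcal D\subseteq[-1,1]^d$, and it contains $\bar v=x(v)$. We identify $x\in\mathcal D$ with the unique contract that has these differences and smallest payment zero. Let $Q(x)$ be the first $d$ coordinates of its outcome law, and let $g(x)=v_m+\min(0,x_1,\dots,x_d)$, which is $1$-Lipschitz. The benchmark normalization and canonical reduction lemmas of [1] state that
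$$u(x)=g(x)+Q(x)\cdot(\bar v-x),\qquad u^\star=\sup_{x\in\mathcal D}u(x).\tag{1}$$

Constants $c,C>0$ depend only on $m$. Unnumbered constants may vary between occurrences. We use $|\cdot|$ for both Euclidean norm and volume.

## 3 Main Results

Define
$$k=\max\{m+1,\,2m-3\}=\max\{d+2,\,2d-1\},\qquad \gamma=\frac{m+1}{k},$$
$$\alpha_{-1}=\alpha_0=0,\qquad \alpha_{b+1}=1+\frac{\gamma\alpha_b+(1-\gamma)\alpha_{b-1}}{m+1}.\tag{2}$$
By induction, $(\alpha_b)_{b\ge0}$ is strictly increasing.

**Theorem 1 (Batched upper bound).** *For all $T\ge2$ and $B\ge1$, there is a $B$-batch policy with predetermined batch sizes such that, on every instance,*
$$\mathfrak R_T\le C\,B\,T^{1/\alpha_B}\log^4T.$$

*Proof sketch.* Let $n_b$ be the size of batch $b$, ignoring logarithms. Batch $b-1$ reveals the shape of the agents' value function at scale $n_{b-1}^{-1/(m+1)}$. Batch $b$ is placed according to this shape, and it estimates the optimal profit to accuracy
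$$\varepsilon_b=(n_b^\gamma\, n_{b-1}^{1-\gamma})^{-1/(m+1)}.$$
Batch $b+1$ can then be run at cost $n_{b+1}\varepsilon_b$. Recurrence (2) equalizes these costs. Sections 4–6 give the details.

**Theorem 2 (Matching lower bound).** *For all $T,B\ge1$, every $B$-batch policy satisfies*
$$\mathfrak R_T\ge c\,B^{-2}\,T^{1/\alpha_B}$$
*on some instance with one agent type, costs in $[0,1]$, and $v=(1,\dots,1,0)$.*

Thus $\mathfrak R^\star_{T,B}(m)=\widetilde\Theta(T^{1/\alpha_B})$ for fixed $B$. The table lists some exponents.

| Outcomes | $B=2$ | $B=3$ | $B\to\infty$ |
|---|---|---|---|
| $m=2$ | $3/4$ | $9/13$ | $2/3$ |
| $m=4$ | $5/6$ | $25/31$ | $4/5$ |
| $m=5$ | $7/8$ | $294/349$ | $5/6$ |
| $m=6$ | $9/10$ | $567/655$ | $6/7$ |

For $m\le4$ we have $\gamma=1$, and $1/\alpha_B$ is the Lipschitz exponent of [6] in dimension $m-1$. For $m\ge5$ it is strictly larger for every $B\ge2$.

The third theorem concerns an experiment after which the principal recommends a possibly random contract $\hat f$. Its error is $u^\star-\mathbb E u(\hat f)$.

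**Theorem 3 (Value of a pilot).** *Up to logarithmic factors, the minimax error is:*

1. *$n^{-1/k}$ for one batch of $n$ rounds;*
2. *$(n_2^\gamma n_1^{1-\gamma})^{-1/(m+1)}$ for a pilot of $n_1\ge1$ rounds followed by a batch of $n_2\ge n_1$ rounds;*
3. *$n^{-1/(m+1)}$ for $n$ fully sequential rounds. Two equal batches attain this rate.*

**How many batches recover the sequential rate?** Let $\beta>1$ solve $(1-\gamma)\beta^2+\gamma\beta=m+1$. Both $\beta^{-b}$ and $\frac{m+1}m-\alpha_b$ solve the homogeneous version of (2), which has nonnegative coefficients. Their initial values are positive, so their ratio stays between two constants. Hence
$$T^{1/\alpha_B}=T^{m/(m+1)}\exp\big(\Theta(\beta^{-B}\log T)\big).$$
By Theorems 1 and 2, the number of batches needed for regret $\widetilde O(T^{m/(m+1)})$ is $(1+o(1))\log_\beta\log T$. The lower bound of [1] shows that further batches save at most logarithmic factors. We have $\beta=m+1$ for $m\le4$, while $\beta\sim\sqrt{2m}$ for large $m$.

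**Why five outcomes?** Evaluating a contract amounts to comparing the agents' value at the two ends of a thin tube pointing toward $\bar v$. The comparison can be routed along paths that fan out in the $m-2$ transverse directions. Its variance behaves like the electrical resistance between a thin wire and its surroundings [4]. As the wire shrinks, that resistance stays bounded with one transverse direction, grows logarithmically with two, and grows polynomially with three or more.

## 4 Convex Potential and Minty Sections

We first integrate the response map. We then describe sublevel sets of the resulting function, both near the optimum and on average.

**Lemma 1 (Potential).** *There is a convex $1$-Lipschitz function $U$ on $\mathcal D$ with subgradient $Q(x)$ at every $x$. In particular,*
$$U(y)-U(x)=\int_0^1Q(x+t(y-x))\cdot(y-x)\,dt.\tag{3}$$

*Proof.* A common payment shift preserves the set of best responses. The action selected at $x$ therefore attains $U_\theta(x)=\max_a\{p_{\theta,a}\cdot(x,0)-c_{\theta,a}\}$. The first $d$ coordinates of its law form a subgradient of norm at most one, so (3) holds for each type. This also shows that $U_\theta(x)-U_\theta(0)$ is bounded and measurable in $\theta$. Let $U$ be its mean. ∎

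Set $W(x)=U(x)+|x|^2/2$ and $W^*(z)=\max_{x\in\mathcal D}\{z\cdot x-W(x)\}$. By strong convexity the maximizer $x_z$ is unique, and $W^*$ is differentiable with gradient $x_z$. The Minty coordinate $z=x+Q(x)$ satisfies $x_z=x$. Define the gap and its *sections* by
$$G(x,z)=W(x)+W^*(z)-z\cdot x\ge0,\qquad S_h(z)=\{x\in\mathcal D:G(x,z)\le h\}.$$
Let $\Pi(x,z)=g(x)+(z-x)\cdot(\bar v-x)$. By (1), for almost every $x$,
$$u(x)=\Pi(x,z)+\nabla_xG(x,z)\cdot(\bar v-x).\tag{4}$$

Let $(x^\star,q^\star)$ be a limit point of $(x,Q(x))$ along a maximizing sequence, and put $z^\star=x^\star+q^\star\in[-1,2]^d$. Then $\Pi(x^\star,z^\star)=u^\star$, and $\ell^\star(x)=U(x^\star)+q^\star\cdot(x-x^\star)$ lies below $U$. Moreover,
$$G(x,z^\star)=U(x)-\ell^\star(x)+\tfrac12|x-x^\star|^2\in\big[\tfrac12|x-x^\star|^2,\ 6d\big].\tag{5}$$

**Lemma 2 (Slow growth toward the value vector).** *With $e=\bar v-x^\star$ and $t\in[0,1]$,*
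$$G(x^\star+te,z^\star)\le2\sqrt d\,|e|\,t^2\le4d\,t^2.$$

*Proof.* Write $Q_t=Q(x^\star+te)$. The inequality $u(x^\star+te)\le u^\star$ gives $(1-t)Q_t\cdot e\le q^\star\cdot e+t|e|$. Hence $(Q_t-q^\star)\cdot e\le2t|e|$. Integrate using (3), and then apply (5) and $|e|\le2\sqrt d$. ∎

Fix real numbers $1=n_{-1}=n_0\le n_1\le\dots\le n_B\le T$, and put
$$\eta_b=n_b^{-1/(d+2)},\qquad\varepsilon_b=\eta_b^\gamma\,\eta_{b-1}^{1-\gamma}.$$
Since $\gamma k=d+2$,
$$T^{-1/3}\le\eta_b\le\varepsilon_b\le\eta_{b-1},\qquad n_b/n_{b-1}=(\eta_{b-1}/\varepsilon_b)^k.\tag{6}$$
For the upper bounds we assume that $T$ exceeds a constant depending on $m$, since they are otherwise trivial.

For an ellipsoid $E$ with center $c_E$, let $tE$ be its dilation about $c_E$, and let $\|\cdot\|_E$ be the norm with unit ball $E-c_E$. John's theorem states that every convex body $S$ contains an ellipsoid $E$ with $S\subseteq dE$. Let $\mathcal E$ consist of the ellipsoids in $\mathcal D$ that are images of the unit ball under invertible affine maps with coefficients in $T^{-3}\mathbb Z$. There are at most $T^C$ of them. If $S\subseteq\mathcal D$ contains a ball of radius $1/T$, then shrinking and rounding its John ellipsoid gives $E\in\mathcal E$ with $E\subseteq S\subseteq2dE$.

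Let $r_0$ be the smallest power of two with $r_0^2\ge6d$. A *stage-$b$ cell* is a pair $(E,r)$, with $E\in\mathcal E$ and $r\in[\eta_b,r_0]$ an integer power of two, such that
$$\text{the semi-axes of }E\text{ lie in }[r^2/C_1,\,2r],\qquad\|\bar v-c_E\|_E\le \frac{C_1}{r},\qquad \frac1{C_1}\le n_br^2|E|\le C_1.\tag{7}$$

**Lemma 3 (Cells at the optimum).** *For a suitable $C_1$, there are stage-$b$ cells $(E_b,r_b)$, $0\le b\le B$, with $r_b$ nonincreasing and*
$$E_b\subseteq S_{r_b^2}(z^\star)\subseteq2dE_b.$$
*The cell $(E_0,r_0)$ does not depend on the unknown primitives.*

*Proof.* Write $S(r)=S_{r^2}(z^\star)$. By (5), $S(r_0)=\mathcal D$, and $S(r)$ lies within distance $\sqrt2r$ of $x^\star$. Convexity gives
$$S(r)\supseteq x^\star+(r/r')^2\,(S(r')-x^\star)\qquad(r\le r').\tag{8}$$

For $b\ge1$, let $r_b$ be the smallest power of two in $[\eta_b,r_0]$ with $n_br^2|S(r)|\ge1$. The radius $r_{b-1}$ qualifies, so $r_b\le r_{b-1}$. If $r_b\ge2\eta_b$, minimality and (8) give $n_br_b^2|S(r_b)|\le4^{d+1}$. Otherwise $|S(r_b)|\le Cr_b^d$ bounds the same product by a constant.

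By (8), $S(r_b)$ contains a ball of radius $r_b^2/(2r_0^2)\ge1/T$. Choose $E_b\in\mathcal E$ with $E_b\subseteq S(r_b)\subseteq2dE_b$. The first and third conditions in (7) follow. By Lemma 2, both $x^\star$ and $x^\star+(r_b/r_0)e$ lie in $S(r_b)$. Hence $\|e\|_{E_b}\le4dr_0/r_b$, which gives the second condition. ∎

The policy will know a section only up to a constant dilation. That dilation may reach a region where $G$ is very large and profit is low. The next lemma, proved in Appendix B, shows that this is rare among Minty coordinates.

**Lemma 4 (Dilated sections).** *Let $Z\supseteq[-1,2]^d$ be a closed ball, and let $M\ge1$ and $h>0$. Define*
$$K_h(z)=\mathcal D\cap\big(x_z+M(S_h(z)-S_h(z))\big),\qquad\Gamma_h(z)=\max_{x\in K_h(z)}G(x,z).$$
*Then $\int_Z\Gamma_h(z)\,dz\le Ch\log(2+1/h)$, where $C$ depends only on $d$, $Z$ and $M$.*

## 5 The Batched Section Algorithm

The policy maintains a lottery over contracts, called the incumbent, and a list of cells. After each batch it scores new lotteries and tests new cells. Both steps use the same estimator. Put $L=\log^3T$, $A=65d$ and $A'=4dA$, and fix a $T^{-2}$-net $\mathcal N\subset\mathcal D$ with at most $T^C$ points.

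**Moves.** A *move* is a pair $(Y,Y')$ of random points in $\mathcal D$ with a known joint law. It has length $a$ and density $p$ if $|Y'-Y|\le a$ and every interpolant $Y^t=(1-t)Y+tY'$ has density at most $p$. The vector measure $\int_0^1\mathbb E[(Y'-Y)\mathbf 1\{Y^t\in\cdot\}]\,dt$ then has a known density $F$, with $\|F\|_1\le a$ and $\|F\|_\infty\le ap$. By (3), the *increment* of the move is
$$\mathbb E[U(Y')-U(Y)]=\int F\cdot Q.$$
When a batch explores with intensity $\rho$, we estimate the increment by
$$\sum_{\text{exploration rounds }t}\frac{F(x_t)\cdot(X_{t,1},\dots,X_{t,d})}{\rho(x_t)}.\tag{9}$$

**Probes.** After batch $b$, consider a listed stage-$(b-1)$ cell $(E,r)$, and let $s=\varepsilon_b/(2r)\le\frac12$. For each $y\in\mathcal N\cap3dE$ with $\|\bar v-y\|_E\ge4s$, set
$$\mu=\frac{s}{\|\bar v-y\|_E},\qquad w=\mu(\bar v-y),\qquad Y_\sigma=y+\tau w+\sigma(\xi-y)\quad(s^2\le\sigma\le s).$$
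Here $\tau$ and $\xi$ are independent and uniform on $[0,1]$ and $E$. Since $\mu\le\frac14$ and $\sigma\le\frac12$, both $Y_\sigma$ and $Y_\sigma+w$ are convex combinations of $y$, $\bar v$ and $\xi$. They are therefore feasible.

The *probe* is the lottery $Y_{s^2}+w$. We estimate $J=\mathbb E[U(Y_{s^2}+w)-U(Y_{s^2})]$ by summing (9) along the route
$$Y_{s^2}\to\cdots\to Y_s\to Y_s+w\to\cdots\to Y_{s^2}+w.$$
The route consists of $O(\log T)$ moves, each changing $\sigma$ by a factor of at most two. The probe's *score* is $g(y)+\widehat J/\mu$. The contract $\bar v$ also counts as a probe, with score $g(\bar v)=u(\bar v)$. Let $\hat u_b$ be the highest score.

**Tests.** For a stage-$b$ cell $(E,r)$ and $\xi$ uniform on $E$, define
$$\Delta(y,z)=\mathbb E\big[G(\tfrac{y+\xi}2,z)-G(\xi,z)\big].$$
This is the increment of the move $(\xi,\frac{y+\xi}2)$ plus a known affine function of $z$. Thus (9) gives an estimate $\widehat\Delta(y,z)$ whose error does not depend on $z$. The cell *passes* if the intensity of batch $b$ is at least $Ln_b$ on $\mathcal D\cap AE$, and some $z\in[-1,2]^d$ satisfies
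$$\Pi(c_E,z)\ge\hat u_b-C_2(\varepsilon_b+r),\tag{10}$$
$$\widehat\Delta(y,z)\ge r^2\Big(\frac{\|y-c_E\|_E}{8d}-3\Big)\quad\text{for all }y\in\mathcal N\cap AE.\tag{11}$$

**Algorithm 1.** Start with the list $\mathcal C_0=\{(E_0,r_0)\}$ and the incumbent $\bar v$. For $b=1,\dots,B$:

1. Set $N_b=\lceil C_3Ln_b\rceil$. For $x\in\mathcal D$, with $\max\emptyset=0$, set
$$\rho_b(x)=Ln_b\max\{(r/\eta_{b-1})^k:(E,r)\in\mathcal C_{b-1},\ x\in A'E\}.$$
If $\int\rho_b>N_b$, post $\bar v$ in all remaining rounds.
2. Commit to $N_b$ independent rounds, stopping at the horizon. Each is an exploration round with probability $\int\rho_b/N_b$, and its contract then has density proportional to $\rho_b$. The other rounds use the incumbent.
3. Score all probes of the cells in $\mathcal C_{b-1}$. The probe with the highest score becomes the incumbent.
4. Let $\mathcal C_b$ be the set of stage-$b$ cells that pass.

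The constants $C_2$ and $C_3$ depend only on $m$ and are fixed in Appendix D.

## 6 Proof of Theorem 1

We call a batch *accurate* if all its estimates satisfy the concentration bound of Appendix A. Given the past, this has probability at least $1-T^{-3}$. The next three lemmas assume that batch $b$ is accurate and that $(E_{b-1},r_{b-1})\in\mathcal C_{b-1}$. They are proved in Appendices C and D.

**Lemma 5 (Scores).** *We have $|\hat u_b-u^\star|\le C\varepsilon_b$, and the new incumbent has expected profit at least $u^\star-C\varepsilon_b$.*

**Lemma 6 (Survival).** *The cell $(E_b,r_b)$ belongs to $\mathcal C_b$.*

**Lemma 7 (Size and cost of exploration).**
$$\int\rho_{b+1}\le C_3Ln_{b+1},\qquad\int\rho_{b+1}\,(u^\star-u)\le CLn_{b+1}\,\varepsilon_b\log T.$$

*Proof of Theorem 1.* Take $R=T^{1/\alpha_B}$ and $n_b=R^{\alpha_b}$. Then $n_B=T$, so the batches cover the horizon. Recurrence (2) says that
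$$n_{b+1}\varepsilon_b=R\qquad(0\le b<B).\tag{12}$$

The first intensity equals $Ln_1r_0^k$ on $\mathcal D$. For large $C_3$ the first batch is therefore run, and it costs at most $2N_1\le CLR$.

Suppose batches $1,\dots,b$ are accurate. By Lemma 6 and induction, all three lemmas apply, so batch $b+1$ is run. Its exploration rounds cost at most $CLR\log T$ in expectation by Lemma 7. Its other rounds cost at most $CN_{b+1}\varepsilon_b\le CLR$ by Lemma 5. Stopping at the horizon can only lower these costs.

Inaccurate batches contribute at most $2T\cdot BT^{-3}$ in expectation. Summing over batches proves the theorem. ∎

*Proof of the upper bounds in Theorem 3.* Let $T$ be the total number of rounds. Run one or two stages of Algorithm 1, with each parameter $n_b$ equal to the available batch size divided by $2C_3L$. Recommend a draw from the final incumbent. Lemmas 5–7 bound the error by $C\varepsilon_1$ or $C\varepsilon_2$, which are the stated rates. If the pilot is too small for its parameter to be at least one, skip it. This changes the bound only by logarithmic factors. If the main batch is that small, the bound is trivial. ∎

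## 7 A Matching Lower Bound

The baseline is a smooth version of the one in [1], with constant optimal profit on an open set. In suitable coordinates $(\tau,y)$, adding a function to $U$ adds its $\tau$-derivative to profit.

We dig a *well* of width $h$ and depth $h^2$ at a random location. It occupies volume about $h^d$ and changes outcome probabilities by $O(h)$, so finding it takes about $h^{-(d+2)}$ rounds. Its bottom is sharply curved in the $y$-directions. That curvature leaves room for a *needle* of height $\delta^2$, length $\delta$ and width $\delta^2/h$, of either sign, without destroying convexity.

The needle raises the optimal profit by order $\delta$, and its sign decides where the gain lies. A batch designed without knowledge of the well needs about
$$\big[\delta\,(\delta^2/h)^{d-1}\,h^2\big]^{-1}$$
rounds to learn this sign. For $m\ge5$, matching the two counts to $n_{b-1}$ and $n_b$ gives $h\asymp\eta_{b-1}$ and $\delta\asymp\varepsilon_b$.

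A policy could react to a detected well by shortening its next batch. To handle this, the reference instance contains a separate well for every stage, and only the needle depends on the stage under attack. Appendix E gives the construction and the proofs.

## 8 Conclusion

With $m$ outcomes and $B$ batches, the minimax regret exponent of unrestricted contract design is $1/\alpha_B$. Up to four outcomes, integrating the response map compensates for the discontinuity of profit. With five or more, the principal must learn where incentives are sensitive before she can experiment there efficiently. One pilot suffices for this if she cares only about the final contract.

Our bounds leave logarithmic gaps, and the policy enumerates $T^{C}$ ellipsoids with $C$ growing in $m$. The hard instances have a continuum of actions. We do not know how few actions suffice to produce the same cost of batching.

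## Appendix A. Concentration Lemma

**Lemma 8.** *Given the past, the following holds with probability at least $1-T^{-3}$ for every move used after batch $b$. If the move has length $a$ and density $p$, and stays in a set where $\rho_b\ge\rho$, then the error of (9) is at most $Ca(\sqrt\nu+\nu)$, where $\nu=p\log T/\rho$.*

*Proof.* Estimator (9) is a sum of $N_b$ independent terms, with total mean $\int F\cdot Q$. Each term is at most $ap/\rho$ in absolute value. The total variance is at most $\int|F|^2/\rho_b\le a^2p/\rho$. The past determines the list of moves, and there are at most $T^C$ of them. Apply Bernstein's inequality and a union bound. ∎

## Appendix B. Proof of the Dilated-Section Lemma

Since $\Gamma_h\le C$ on $Z$, it suffices to prove that
$$|\{z\in Z:\Gamma_h(z)>th\}|\le C/t\qquad(t\ge1).$$
Fix $t$, and call the points of this set *bad*. Let $\ell_z$ be the tangent affine function of $W^*$ at $z$, and put
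$$\psi_z(w)=W^*(z+w)-\ell_z(z+w)=G(x_z,z+w).$$
Define the cap $H_z=\{p\in Z:\psi_z(p-z)\le th\}$. It is a convex body containing $z$. Choose an ellipsoid $F_z\subseteq H_z\subseteq dF_z$.

*Step 1: a bad point is close to a bend of $W^*$.* Let $z$ be bad, let $x'$ attain $\Gamma_h(z)$, and put $z'=x'+Q(x')\in Z$. Since $G(x',z')=G(x_z,z)=0$,
$$a:=(z'-z)\cdot(x'-x_z)=G(x',z)+\psi_z(z'-z)\ge th.$$
Set $w_z=(th/a)(z'-z)$. Convexity gives $\psi_z(w_z)\le th$, so $z+w_z\in H_z$.

We have $w_z\cdot(x'-x_z)=th$ and $x'-x_z\in M(S_h(z)-S_h(z))$. Hence some $x\in S_h(z)$ satisfies $|w_z\cdot(x-x_z)|\ge th/(2M)$. The definition of $W^*$ gives $\psi_z(w)\ge w\cdot(x-x_z)-G(x,z)$ for every $w$. Therefore
$$\max_\pm\psi_z(\pm4Mw_z/t)\ge h.\tag{13}$$

*Step 2: overlapping caps are comparable.* Suppose $\frac12F_z$ and $\frac12F_y$ share a point. The affine function $\ell_y-\ell_z$ is at most $W^*-\ell_z\le th$ on $F_z$, and it is at least $-th$ at the shared point. An affine function that is at most $1$ on the unit ball, and at least $-1$ somewhere in the half ball, is at least $-7$ on the unit ball. Thus $|\ell_y-\ell_z|\le7th$ on $F_z$, and by symmetry also on $F_y$.

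It follows that $W^*-\ell_y\le8th$ on $F_z$. By convexity, $F_z\subseteq y+8(H_y-y)\subseteq15dF_y$. Hence $H_z\subseteq30d^2F_y$.

*Step 3: bends occupy little of each cap.* Choose a maximal family of points $y\in Z$ whose ellipsoids $\frac12F_y$ are disjoint. Then $\sum_y|F_y|\le2^d|Z|$, and every $\frac12F_z$ meets one of the chosen ellipsoids.

Fix a chosen $y$, and consider the bad points $z$ for which $\frac12F_z$ meets $\frac12F_y$. Use coordinates in which $F_y$ is the unit ball, and let $\phi=(W^*-\ell_y)/(th)$. Step 2 gives $|z|\le C$, $|w_z|\le C$ and $|\nabla\phi(z)|\le7$. By (13),
$$\phi(z+w)-\phi(z)-\nabla\phi(z)\cdot w\ge1/t$$
for some $|w|\le C/t$. The left side is convex in $w$. The inequality therefore also holds at a vertex $\pm\lambda e_i$ of a cross-polytope containing this ball, where $\lambda=C'/t$ and $C'\ge1$. Consequently,
$$|\partial_i\phi(z\pm\lambda e_i)-\partial_i\phi(z)|\ge1/C'$$
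for that vertex.

Let $\phi_i$ be $\partial_i\phi$ clipped to $[-8,8]$. It is nondecreasing in direction $e_i$, and we have shown that $\phi_i(z+\lambda e_i)-\phi_i(z-\lambda e_i)\ge1/C'$. Along any line parallel to $e_i$, this nonnegative difference integrates to at most $32\lambda$. Markov's inequality, Fubini's theorem and a sum over $i$ bound the volume of these bad points by $C/t$. In the original coordinates the bound is $C|F_y|/t$. Summing over $y$ finishes the proof. ∎

## Appendix C. Proof of the Score Lemma

Write $\varepsilon=\varepsilon_b$, and fix a probe of a cell $(E,r)\in\mathcal C_{b-1}$. We have $\|w\|_E=s$, so (7) gives $|w|\le\varepsilon$ and $\mu\ge c\varepsilon$. Every point of the route is within $E$-distance $(3d+3)s$ of $y$. The route therefore lies in $\mathcal D\cap A'E$ and within Euclidean distance $C\varepsilon$ of $y$.

*Estimation error.* Given $\tau$, the point $Y_\sigma$ is uniform on a translate of $\sigma E$. A fixed point lies in this translate only for $\tau$ in an interval of length at most $2\sigma/s$. A move at scale $\sigma$ thus has length and density
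$$a\le C\sigma r,\qquad p\le\frac{C\sigma^{1-d}}{s|E|}\le C\sigma^{1-d}s^{-1}n_{b-1}r^2.$$
These bounds also cover the middle move, with $\sigma=s$. By (6), the intensity along the route is at least
$$\rho=Ln_b(r/\eta_{b-1})^k=Ln_{b-1}(2s)^{-k}.$$
Since $s^2\le\sigma\le s$ and $k=\max\{d+2,2d-1\}$,
$$\frac p\rho\le\frac CL\,s^{k-2d+1}\le\frac CL,$$
$$\frac{a^2p}\rho\le\frac CL\,r^4\sigma^{3-d}s^{k-1}\le\frac CL(rs)^4\max\{s^{k-d-2},\,s^{k-2d+1}\}\le\frac{C\varepsilon^4}L.$$
By Lemma 8, each move has error at most $C\varepsilon^2/\log T$. Hence $|\widehat J-J|/\mu\le C\varepsilon$.

*No score is much too high.* Let $Y=Y_{s^2}$. The subgradient inequality gives $Q(Y+w)\cdot w\ge U(Y+w)-U(Y)$. By (1),
$$\mathbb Eu(Y+w)\ge g(y)+\mathbb E\,Q(Y+w)\cdot(\bar v-y)-C\varepsilon\ge g(y)+J/\mu-C\varepsilon.$$
So every probe earns at least its score minus $C\varepsilon$.

*Some score is nearly optimal.* Take the cell $(E,r)=(E_{b-1},r_{b-1})$ and the net point $y$ nearest to $x^\star$. Then $y\in3dE$. If $\|\bar v-y\|_E<4s$, we have $|\bar v-x^\star|\le5\varepsilon$, and the probe $\bar v$ scores at least $u^\star-10\varepsilon$.

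Otherwise $y$ defines a probe, and $Y$ is within $T^{-2}$ of $Y^\star=x^\star+\tau\mu e+s^2(\xi-x^\star)$. This is the midpoint of $x^\star+2\tau\mu e$ and $x^\star+2s^2(\xi-x^\star)$. Lemma 2, convexity and $G(\xi,z^\star)\le r^2$ give
$$G(Y^\star,z^\star)\le4\sqrt d\,|e|\mu^2+s^2r^2\le C\mu\varepsilon,$$
where we used $\mu|e|\le2\varepsilon$ and $\varepsilon\le C\mu$. By (5), $U(Y)\le\ell^\star(Y)+C\mu\varepsilon$. Also $U(Y+w)\ge\ell^\star(Y+w)$. Hence $J/\mu\ge q^\star\cdot(\bar v-y)-C\varepsilon$, and this probe scores at least $u^\star-C\varepsilon$.

The two bounds together prove Lemma 5. ∎

## Appendix D. Proofs of the Survival and Cost Lemmas

Consider a stage-$b$ cell with $\rho_b\ge Ln_b$ on $\mathcal D\cap AE$. Its test moves have length at most $Cr$ and density at most $2^d/|E|\le Cn_br^2$. For large $T$, Lemma 8 gives
$$|\widehat\Delta-\Delta|\le Cr^2/\log T\le r^2/2.\tag{14}$$

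*Proof of Lemma 6.* Write $(E,r)=(E_b,r_b)$. Lemma 3 gives $E\subseteq2dE_{b-1}$, so $AE\subseteq A'E_{b-1}$. The intensity condition therefore holds.

We use $z=z^\star$. Since $|c_E-x^\star|\le\sqrt2r$, we have $\Pi(c_E,z^\star)\ge u^\star-Cr$. Lemma 5 then gives (10) for a large enough constant $C_2$.

The inclusion $S_{r^2}(z^\star)\subseteq2dE$ and convexity imply that $G(x,z^\star)\ge r^2(\|x-x^\star\|_E/(4d)-1)$ on $\mathcal D$. By Jensen's inequality and $\|c_E-x^\star\|_E\le2d$,
$$\Delta(y,z^\star)\ge G(\tfrac{y+c_E}2,z^\star)-r^2\ge r^2\Big(\frac{\|y-c_E\|_E}{8d}-\frac52\Big).$$
Together with (14), this gives (11). ∎

*Proof of Lemma 7.* We show that a passing cell resembles the sections of many Minty coordinates. We then integrate over those coordinates.

*Step 1: the test certifies growth.* Let $(E,r)$ pass with witness $z_0$, and write $\bar G(z)=\mathbb EG(\xi,z)$. Convexity gives $G(y,z_0)-\bar G(z_0)\ge2\Delta(y,z_0)$. By (11) and (14), this is at least $r^2(\|y-c_E\|_E/(4d)-7)$ on $\mathcal N\cap AE$.

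Passing from any $x\in\mathcal D$ to its nearest net point changes the $E$-norm by at most $1$, and changes $G$ by at most $r^2/2$. Hence
$$G(x,z_0)-\bar G(z_0)\ge r^2\Big(\frac{\|x-c_E\|_E}{4d}-8\Big)\qquad(x\in\mathcal D\cap64dE).$$
The right side equals $8r^2$ at norm $64d$, while $G(c_E,z_0)\le\bar G(z_0)$. By convexity along rays from $c_E$, the left side is at least $r^2\|x-c_E\|_E/(8d)$ beyond that norm.

Define the polar ellipsoid
$$E^\circ=\{z:(z-z_0)\cdot w\le r^2\|w\|_E/(16d)\text{ for all }w\}.$$
Its volume is $c\,r^{2d}/|E|$. By (7), it lies in the ball $Z$ of radius $2\sqrt d+C_1$ about the origin. Replacing $z_0$ by $z$ changes $G-\bar G$ by $-(z-z_0)\cdot(x-c_E)$. Thus
$$G(x,z)-\bar G(z)\ge r^2\Big(\frac{\|x-c_E\|_E}{16d}-8\Big)\qquad(x\in\mathcal D,\ z\in E^\circ).\tag{15}$$

*Step 2: comparison with sections.* Fix $z\in E^\circ$, and put $h=16r^2$. Inequality (15) gives $S_h(z)\subseteq384dE$. Taking $x=x_z$ in (15) gives $\bar G(z)\le8r^2$, so $S_h(z)$ contains at least half the volume of $E$ by Markov's inequality.

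A convex set containing half the volume of the unit ball has width at least $c$ in every direction. Hence $S_h(z)-S_h(z)\supseteq c(E-c_E)$. For a large constant $M$ in Lemma 4, we obtain
$$\mathcal D\cap A'E\subseteq K_h(z)\subseteq CE.\tag{16}$$

*Step 3: average profit on a dilated section.* Conditions (7) and (10), together with Lemma 5, give $\Pi(x,z)\ge u^\star-C(\varepsilon_b+r)$ on $K=K_h(z)$. Here we used $|(z-z_0)\cdot(\bar v-c_E)|\le Cr$ and $|x-c_E|\le Cr$. The divergence theorem gives
$$\int_K\nabla_xG\cdot(\bar v-x)=d\int_KG+\int_{\partial K}G\,(\bar v-x)\cdot\mathbf n,$$
where $\mathbf n$ is the outer normal. Apply this in coordinates in which $E$ is the unit ball. There $K$ has volume at least $c$ and surface area at most $C$, and $|\bar v-x|\le C/r$ on $K$. Since $0\le G\le\Gamma_h(z)$ on $K$, identity (4) yields
$$\frac1{|K|}\int_K(u^\star-u)\le C\Big(\varepsilon_b+r+\frac{\Gamma_h(z)}r\Big).\tag{17}$$

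*Step 4: integration.* By (7) and $2d+4-k\ge3$,
$$(r/\eta_b)^k\le(\eta_b/r)^3\,(r/\eta_b)^{2d+4}\le C(\eta_b/r)^3\,\frac{r^{2d}}{|E|^2}\le C(\eta_b/r)^3\,\frac{|E^\circ|}{|E|}.$$
Let $Z_r\subseteq Z$ be the union of the sets $E^\circ$ over passing cells of radius $r$. Using (16), we get the pointwise bound
$$\rho_{b+1}(x)\le CLn_{b+1}\sum_r(\eta_b/r)^3\int_{Z_r}\frac{\mathbf 1\{x\in K_{16r^2}(z)\}}{|K_{16r^2}(z)|}\,dz.$$
The sum runs over powers of two $r\ge\eta_b$. Integrating in $x$ proves the first claim and fixes $C_3\ge1$.

For the second claim, multiply by $u^\star-u\ge0$ before integrating. By (17) and Lemma 4,
$$\int\rho_{b+1}(u^\star-u)\le CLn_{b+1}\sum_r(\eta_b/r)^3(\varepsilon_b+r\log T)\le CLn_{b+1}\varepsilon_b\log T,$$
since $\eta_b\le\varepsilon_b$. ∎

## Appendix E. Proof of the Matching Lower Bound

**Instances from potentials.** Let $v=(1,\dots,1,0)$. Suppose $U$ is convex and continuously differentiable, with all partial derivatives in $[\frac1{8d},\frac5{8d}]$. Give a single type the action set $\mathcal D$. Action $a$ has law $(\nabla U(a),\,1-\mathbf 1\cdot\nabla U(a))$ and cost
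$$U(0)-U(a)+\nabla U(a)\cdot a\in[0,1].$$
By convexity, $a=x(f)$ is a best response to $f$, and we select it. Every outcome then has probability at least $1/(8d)$, and
$$u(f)=\nabla U(x)\cdot(\mathbf 1-x)-f_m,\qquad x=x(f).$$

Let $U_0(x)=\sum_i\varphi(x_i)$, where $\varphi'(t)=1/(4d(1-\tilde t))$ and $\tilde t$ is $t$ clipped to $[0,\frac12]$. Since $x_i\ge-f_m$, its profit is at most $(1+f_m)/4-f_m\le\frac14$. Equality holds when $f_m=0$ and $x\in[0,\frac12]^d$.

Introduce the coordinates
$$\tau=-\log(1-x_1),\qquad y_i=\log\frac{1-x_1}{1-x_i}\quad(2\le i\le d).$$
In these coordinates $(\mathbf 1-x)\cdot\nabla=\partial_\tau$. The box $\Omega=\{0.2\le\tau\le0.4,\ \|y\|_\infty\le0.1\}$ lies inside $(0,\frac12)^d$, where $\nabla^2U_0\succeq I/(4d)$. When $d=1$, the variable $y$ is absent.

**Wells and needles.** Let $\kappa=c_2/B$, with $c_2\le1/40$ to be chosen. For $0\le b<B$, put $\delta_b=\kappa\varepsilon_b$. Put $h_b=\kappa\eta_{b-1}$ if $m\ge5$, and $h_b=\delta_b$ otherwise. By (6), $\delta_b\le h_b\le\kappa$, and
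$$n_{b-1}h_b^{d+2}\le\kappa^{d+2},\qquad n_b\,\delta_b^{2d-1}h_b^{3-d}=\kappa^{d+2}.\tag{18}$$

Divide $[0.2,0.4]$ into $B$ equal bands. In band $b$, place at least $1/(10Bh_b)$ disjoint open *slots* of length $h_b$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals one on $[\frac14,\frac34]$. Fix a smooth $\zeta$ supported in the unit ball of $\mathbb R^{d-1}$, with $\zeta(0)=1$.

Define a staircase $\Psi(\tau)$ by $\Psi'(\tau)=-h_b|\chi'((\tau-\tau_0)/h_b)|$ on each slot $(\tau_0,\tau_0+h_b)$ of band $b$, and $\Psi'=0$ elsewhere. It depends only on $x_1$, and we extend it by constants to all $x_1$.

Independently for each band, writing $h=h_b$ and $\delta=\delta_b$, draw:

- a uniform slot $(\tau_0,\tau_0+h)$;
- a uniform point $y_0\in[-0.05,0.05]^{d-1}$;
- a uniform point $\tau_1\in\tau_0+[h/4,h/2]$.

Let $\vartheta$ collect all these draws. Put $\omega=(\delta/h)^2$, $\varrho(y)=\sqrt{|y|^2+\omega^2}$ and $V=(1-\varrho/2)_+^3$. Define
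$$\mathrm{well}_b=-h^2\chi\Big(\frac{\tau-\tau_0}h\Big)V\Big(\frac{y-y_0}h\Big),\qquad \mathrm{needle}_b=c_1\delta^2\chi\Big(\frac{4(\tau-\tau_1)}\delta\Big)\zeta\Big(\frac{y-y_0}{\omega h}\Big).$$
Both are supported in $\Omega$. On the needle's support, the well's factor $\chi$ equals one.

The reference instance $I_\vartheta$ has potential $U_0+c_0(\Psi+\sum_j\mathrm{well}_j)$. The alternatives $I^\pm_{\vartheta,b}$ add $\pm c_0\,\mathrm{needle}_b$ to this potential.

**Lemma 9 (Separated alternatives).** *For small constants $c_0$ and $c_1$, these are valid instances. Every contract has one-round regrets in $I^+_{\vartheta,b}$ and $I^-_{\vartheta,b}$ that sum to at least $c\delta_b$.*

*Proof.* We first differentiate in $(\tau,y)$. The well and the needle have gradients of size $O(h)$. Also,
$$-\nabla^2V=\tfrac32(1-\varrho/2)_+^2\,\nabla^2\varrho-\tfrac32(1-\varrho/2)_+\,\nabla\varrho\,\nabla\varrho^\top,\qquad\nabla^2\varrho\succeq\omega^2\varrho^{-3}I.$$
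The well's Hessian is therefore at least $-CI$ everywhere. On the needle's support we have $\varrho\le\sqrt2\omega\le\sqrt2$, so there it is at least $\operatorname{diag}(0,c\omega^{-1}I)-CI$.

The needle's second derivatives in $\tau\tau$, $\tau y$ and $yy$ are $O(c_1)$, $O(c_1\omega^{-1/2})$ and $O(c_1\omega^{-1})$. With either sign, its Hessian is at least $-Cc_1\operatorname{diag}(1,\omega^{-1}I)$. For small $c_1$, the well absorbs the term in $\omega^{-1}$.

Different bands do not overlap. The total perturbation thus has bounded gradient and Hessian at least $-CI$ almost everywhere on $\Omega$, with constants independent of $B$. By the chain rule, the same holds in the coordinates $x$. Outside $\Omega$ only $\Psi$ is present, and it varies only where $\varphi''(x_1)\ge1/(4d)$. All the potentials have Lipschitz gradients. For small $c_0$ they are therefore convex, with partial derivatives in $[\frac1{8d},\frac5{8d}]$.

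Since $|\partial_\tau\mathrm{well}_j|\le-\Psi'$, profit in $I_\vartheta$ is at most $\frac14$. It equals $\frac14$ on the needle's support when $f_m=0$, because $\Psi'$ and $\partial_\tau\mathrm{well}_b$ vanish there. The derivative $\chi'$ takes values above $1$ and below $-1$. Each alternative therefore has optimal profit at least $\frac14+c_0c_1\delta$. At any contract, the two alternative profits average to the reference profit, which proves the claim. ∎

**Lemma 10 (Information bound).** *Consider an experiment with at most $n_{b-1}$ sequential rounds, followed by one batch of at most $n_b$ rounds. Let $\mathbb P_\vartheta$ and $\mathbb P^\pm_\vartheta$ be the laws of its seed and transcript under $I_\vartheta$ and $I^\pm_{\vartheta,b}$. For a small constant $c_2$,*
$$\mathbb E_\vartheta\,\mathrm{TV}(\mathbb P_\vartheta,\mathbb P_\vartheta^\pm)\le\frac1{4B}.$$

*Proof.* Let $I^\circ$ be $I_\vartheta$ with $\mathrm{well}_b$ removed. Define hybrid laws $\mathbb Q_\vartheta$ and $\mathbb Q_\vartheta^\pm$ as follows. The sequential rounds are answered by $I^\circ$, and the final batch is answered by $I_\vartheta$ or $I^\pm_{\vartheta,b}$, respectively. Under these hybrids, the law of all posted contracts does not depend on the draws in band $b$.

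A fixed contract lies in the random box $(\tau_0,\tau_0+h)\times\{|y-y_0|\le2h\}$ with probability at most $CBh^d$. The four instances agree outside this box. The contract lies in the needle's support with probability at most $CB\delta(\delta^2/h)^{d-1}$. Where two of the instances differ, one round has divergence at most $Ch^2$, by the $\chi^2$ bound and the lower bound on outcome probabilities.

The chain rule for relative entropy now gives
$$\mathbb E_\vartheta\mathrm{KL}(\mathbb Q_\vartheta\|\mathbb P_\vartheta)+\mathbb E_\vartheta\mathrm{KL}(\mathbb Q_\vartheta^\pm\|\mathbb P_\vartheta^\pm)\le CB\,n_{b-1}h^{d+2},$$
$$\mathbb E_\vartheta\mathrm{KL}(\mathbb Q_\vartheta\|\mathbb Q_\vartheta^\pm)\le CB\,n_b\,\delta^{2d-1}h^{3-d}.$$
By (18) and $d\ge1$, both are at most $Cc_2^3/B^2$. The triangle, Pinsker and Jensen inequalities finish the proof. ∎

*Proof of Theorem 2.* Take $R=T^{1/\alpha_B}$ and $n_b=R^{\alpha_b}$. Since $t_B=n_B$, the events
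$$\mathcal A_b=\{t_j<n_j\text{ for }1\le j\le b,\ \ t_{b+1}\ge n_{b+1}\},\qquad0\le b<B,$$
partition the sample space. Fix $b$ such that $\mathcal A_b$ has probability at least $1/B$ under $I_\vartheta$, averaged over $\vartheta$.

Run the policy for $b$ batches, but abort before any batch $j$ with $t_j\ge n_j$. This experiment satisfies the hypothesis of Lemma 10. Its seed and transcript determine whether $\mathcal A_b$ occurs. On $\mathcal A_b$, they also determine the first $\lceil n_{b+1}\rceil$ contracts. By Lemma 9,
$$\mathfrak R_T(I^+_{\vartheta,b})+\mathfrak R_T(I^-_{\vartheta,b})\ge c\,\delta_bn_{b+1}\int_{\mathcal A_b}\min(d\mathbb P_\vartheta^+,d\mathbb P_\vartheta^-).$$
The integral is at least
$$\mathbb P_\vartheta(\mathcal A_b)-\mathrm{TV}(\mathbb P_\vartheta,\mathbb P^+_\vartheta)-\mathrm{TV}(\mathbb P_\vartheta,\mathbb P^-_\vartheta),$$
whose mean over $\vartheta$ is at least $1/(2B)$. By (12), $\delta_bn_{b+1}=c_2R/B$. Some alternative therefore has regret at least $cR/B^2$. ∎

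*Proof of the lower bounds in Theorem 3.* Use the construction with $B=3$, $b=2$ and the given sizes $n_1\le n_2$. By Lemmas 9 and 10, the errors in the two alternatives sum to at least $c\varepsilon_2$ on average over $\vartheta$. This proves part 2. For part 1, take $n_1=1$ and $n_2=n$. For part 3, take $n_1=n_2=n$ and leave the final batch in Lemma 10 empty. ∎

## References

[1] R. Ai, D. Simchi-Levi and H. Zhong. Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353, 2026.

[2] S. Arya, G. D. da Fonseca and D. M. Mount. Economical convex coverings and applications. arXiv:2303.08349, 2023.

[3] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 274–291, 1988.

[4] P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[5] P. Dütting, M. Feldman, T. Ponitka and E. Soumalias. The pseudo-dimension of contracts. arXiv:2501.14474, 2025.

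[6] Y. Feng, Z. Huang and T. Wang. Lipschitz bandits with batched feedback. arXiv:2110.09722, 2021.

[7] Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

[8] P. Hall and A. Yatchew. Nonparametric estimation when data on derivatives are available. *Annals of Statistics* 35, 2007.

[9] C.-J. Ho, A. Slivkins and J. W. Vaughan. Adaptive contract design for crowdsourcing markets: bandit algorithms for repeated principal-agent problems. *Journal of Artificial Intelligence Research* 55, 2016.

[10] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics* 44, 2016.

[11] B. Zhu, S. Bates, Z. Yang, Y. Wang, J. Jiao and M. I. Jordan. The sample complexity of online contract design. arXiv:2211.05732, 2022.
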